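\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\given}{\mid}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\begin{document}

\title{\Large\bfseries Minimax rates and adaptive Bayesian recovery of a periodic Poisson intensity from aggregated counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a periodic Poisson intensity from $n$ counts over consecutive time bins whose common width does not shrink. Existing Bayesian theory for such data takes bins that divide the period, and recovers only the integrals over the bins. We estimate the function itself, in $L^2$, assuming that it has smoothness $\alpha>1/2$, a known period and known positive bounds. We determine the minimax rate for every bin width in a compact range, up to constants that do not depend on the width. We then construct a sparse Fourier prior, depending on $n$ and the width but not on $\alpha$, whose posterior under the exact Poisson likelihood attains this rate for every such width, with $n/\log n$ in place of $n$. If the ratio of width to period is badly approximable, the logarithm is an unavoidable price of adaptation. In contrast, free-knot spline priors with exponentially decaying weights on the number of knots are polynomially suboptimal, in the worst case and along a subsequence, for almost every width. An example shows that our prior can also become polynomially suboptimal if all frequencies are given equal inclusion odds.
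\end{abstract}

\section{Introduction}

Arrivals at call centers, hospitals and counting devices are usually recorded as totals over time bins, and their intensity often has a daily or weekly period. The bin width is set by the recording system and does not decrease as data accumulate. This raises two questions: how much can be learned about the intensity below the scale of a bin, and does a Bayesian smoothing procedure extract that information?

Posterior contraction rates for periodic intensities were obtained by \citet{BSZ}. For fully observed processes they show that a free-knot spline prior adaptively attains the rate $n^{-\alpha/(2\alpha+1)}$, up to logarithms. For aggregated counts, the form their data have, they take bins that divide the period. Only finitely many integrals of the intensity are then identified, and their theorem concerns those integrals. Later work has treated other priors, covariates and stronger norms; see \citet{KZ}, \citet{Donnet}, \citet{Gug}, \citet{GKR} and \citet{DFG}. These papers use the event times, or bins that shrink.

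Identifiability is lost because the bins occupy the same positions in every period. If the ratio of bin width to period is irrational, they move through the period, and the counts become samples of the convolution of the intensity with a boxcar. Boxcar deconvolution has been studied by \citet{Hall}, \citet{JR} and \citet{KPR}. In particular, the role of Diophantine approximation and the exponent $\alpha/(2\alpha+4)$ below were found in Gaussian white noise by \citet{JR}. For other Poisson inverse problems see \citet{AB} and \citet{Kroll}.

The singular values of the boxcar are very irregular. A few resonant frequencies are nearly invisible while their neighbors are well observed. Bayesian theory for inverse problems typically assumes regularly decaying singular values, or converts a rate for the direct problem into an $L^2$ rate by a worst-case bound on a sieve \citep{KVZ,Ray,KS}. Such a bound charges all of the estimation error to the worst frequency. Coordinatewise arguments for spike-and-slab priors \citep{HRS} avoid this in white noise, but the Poisson likelihood couples neighboring frequencies. We show that this coupling can destroy the rate, and that a suitable ordering of the prior inclusion odds restores it. An arithmetic argument shows that three levels of odds always suffice.

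We work with $n$ counts, bin widths in a compact subset of $(0,\infty)$, and intensities of smoothness $\alpha>1/2$ between known positive bounds. Theorem~\ref{th:minimax} gives the minimax $L^2$ rate for every width. It is $n^{-\alpha/(2\alpha+4)+o(1)}$ for almost every fixed width. A width tuned to $n$ and $\alpha$ gives $n^{-\alpha/(2\alpha+3)}$, and no system of $n$ disjoint bins with lengths bounded below does better. Our main result, Theorem~\ref{th:main}, is an oracle inequality for the posterior. It gives the minimax rate up to a logarithm, adaptively in $\alpha$ and uniformly over rational, nearly rational and irrational widths. To our knowledge it is the first contraction rate for the intensity function itself from bins that do not shrink. Theorem~\ref{th:spline} shows that for no fixed irrational width can the spline prior of \citet{BSZ} have a worst-case rate faster than $n^{-\alpha/(2\alpha+5)}$. Theorem~\ref{th:equal} shows that the ordering of the odds cannot simply be dropped.

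Section~\ref{sec:model} describes the model and the prior. The results are stated in Section~\ref{sec:theory}, Section~\ref{sec:con} contains some remarks, and the proofs are in the appendix.

\section{Aggregated periodic counts}\label{sec:model}

\subsection{Data and statistical model}

The period is known and is taken as the unit of time. Fix $0<\Delta_0<\Delta_1$. The bin width $\Delta\in[\Delta_0,\Delta_1]$ is known, may depend on $n$, and may exceed the period. With $x_j=(j-1)\Delta$, we observe independent counts $C^n=(C_1,\dots,C_n)$, where
\[
C_j\sim\mathrm{Poisson}(\mu_\la(x_j)),\qquad \mu_\la(x)=\int_x^{x+\Delta}\la(y)\,dy .
\]
Let $e_k(x)=e^{2\pi \mathrm{i}kx}$ and let $d(x)$ be the distance from $x$ to the nearest integer. If $\la=\sum_k\theta_ke_k$, then $\mu_\la=\sum_ks_k\theta_ke_k$, where $s_0=\Delta$ and, for $k\neq0$,
\begin{equation}\label{eq:s}
s_k=\frac{e^{2\pi \mathrm{i}k\Delta}-1}{2\pi \mathrm{i}k},\qquad
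\frac{2d(k\Delta)}{\pi|k|}\le|s_k|\le\frac{d(k\Delta)}{|k|}.
\end{equation}
Informally, we call $k$ resonant if $d(k\Delta)$ is small.

Fix known bounds $0<M_1<M_2$ and put $\bar\la=(M_1+M_2)/2$. For $\alpha>1/2$, $L>0$ and $0<\zeta<(M_2-M_1)/2$, let $\FF_\alpha$ be the set of $1$-periodic functions with
\[
M_1+\zeta\le\la\le M_2-\zeta,\qquad
\sum_{|k|\ge H}|\theta_k|^2\le L^2H^{-2\alpha}\quad\text{for all }H\ge1 .
\]
For suitable $L$ the second condition holds on any periodic Sobolev or H\"older ball of order $\alpha$. Norms of functions are taken over one period.

\subsection{Prior on the intensity function}\label{sec:prior}

The prior has one tuning constant, an integer $A\ge2$. Put $D=A^6$ and let $n\ge3$.
\begin{enumerate}
\item (Highest frequency): Let $m$ be the smallest positive integer with $d(m\Delta)\le A\sqrt{\log n/n}$. If $m<16$, put $K=0$. Otherwise let $K$ be an integer in $[m/16,m/4]$ that maximizes
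\[
\min_{1\le k\le K}(K+1-k)\,d(k\Delta).
\]
\item (Ranks): For $0<|k|,|i|\le K$ write $k\to i$ if $|i-k|\le D$ and $d(i\Delta)>8D\,d(k\Delta)$. The rank $b(k)=b(-k)$ is the largest number of arrows in a chain that starts at $k$. Put
\[
t_k=A^{1+b(k)}\sqrt{\log n}.
\]
\item (Coefficients): Identify a real trigonometric polynomial $\la=\sum_{|k|\le K}\theta_ke_k$ with $(\theta_0,\dots,\theta_K)\in\RR\times\CC^K$, and consider the measure
\[
\nu=\mathrm{Leb}_{\RR}\otimes\bigotimes_{k=1}^K\big(\delta_0+e^{-t_k^2}\,\mathrm{Leb}_{\CC}\big).
\]
\item (Random intensity): The prior $\Pi_n$ is the normalized restriction of $\nu$ to $\{M_1\le\la\le M_2\}$.
\end{enumerate}
Thus $\Pi_n$ is a spike-and-slab prior with uniform slabs, conditioned on the bounds. It does not involve $\alpha$, $L$ or $\zeta$. Lemma~\ref{lem:arith} shows that the only possible ranks are $0$, $1$ and $2$, so that every $t_k^2$ is of order $\log n$.

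\subsection{Posterior inference}

The posterior $\Pi_n(\cdot\given C^n)$ has density proportional to $e^{\ell(\la)}$ relative to $\Pi_n$, where
\[
\ell(\la)=\sum_{j=1}^n\big(C_j\log\mu_\la(x_j)-\mu_\la(x_j)\big).
\]
This likelihood weights the residuals by $1/\mu_\la$, which mixes nearby frequencies. A signal that the posterior leaves out at a well observed frequency can therefore be attributed to a resonant neighbor $k$, where it is amplified by $1/|s_k|$. Steps 1 and 2 deal with the two ways in which signal is left out. Step 1 keeps resonances away from the frequencies beyond the cutoff. Step 2 makes a frequency harder to include than any nearby frequency that is much better observed.

\section{Theoretical results}\label{sec:theory}

\subsection{Minimax rates for general bin widths}

For $t\ge1$ define, with $1/0=\infty$,
\[
r_t^2(\alpha,\Delta)=\min_{H=1,2,\dots}\Big\{H^{-2\alpha}+\frac{V(H)}t\Big\},\qquad
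V(H)=\sum_{1\le k<H}\frac{k^2}{d(k\Delta)^2}.
\]

\begin{theorem}[Minimax rate]\label{th:minimax}
Let $\alpha>1/2$. Uniformly in $n\ge1$ and $\Delta\in[\Delta_0,\Delta_1]$,
\[
\inf_{\hat\la}\sup_{\la\in\FF_\alpha}\EE_\la\|\hat\la-\la\|_2^2\asymp r_n^2(\alpha,\Delta).
\]
If the counts are taken over any $n$ disjoint bounded intervals of length at least $\Delta_0$, the left-hand side is at least a constant times $n^{-2\alpha/(2\alpha+3)}$.
\end{theorem}

Recall that $\Delta$ is badly approximable if $\inf_{k\ge1}k\,d(k\Delta)>0$. Quadratic irrationals are examples.

\begin{corollary}\label{cor}
Let $\alpha>1/2$ and fix $\Delta\in[\Delta_0,\Delta_1)$.
\begin{enumerate}
\item[(i)] If $\Delta$ is irrational, then $r_n(\alpha,\Delta)\to0$. If $\Delta=p/l$ in lowest terms, then $r_n(\alpha,\Delta)\to l^{-\alpha}$.
\item[(ii)] If $\Delta$ is badly approximable, then $r_n(\alpha,\Delta)\asymp n^{-\alpha/(2\alpha+4)}$. For almost every $\Delta$, $r_n(\alpha,\Delta)=n^{-\alpha/(2\alpha+4)+o(1)}$.
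\item[(iii)] If $\Delta$ is rational and $\Delta_n=\Delta+n^{-1/(2\alpha+3)}$, then $r_n(\alpha,\Delta_n)\asymp n^{-\alpha/(2\alpha+3)}$.
\end{enumerate}
\end{corollary}

For a daily period, for instance, the limit in (i) is $24^{-\alpha}$ with bins of $60$ minutes and $1440^{-\alpha}$ with bins of $61$ minutes.

\subsection{Contraction rates for the ranked prior}

We write $\theta^0_k$ for the Fourier coefficients of the true intensity $\la_0$.

\begin{theorem}[Adaptive contraction for every bin width]\label{th:main}
Let $A$ exceed a constant that depends only on $M_1,M_2,\Delta_0,\Delta_1$, and let $\alpha>1/2$.
\begin{enumerate}
\item[(i)] Uniformly in $n\ge3$, $\Delta\in[\Delta_0,\Delta_1]$ and $\la_0\in\FF_\alpha$,
\[
\EE_{\la_0}\int\|\la-\la_0\|_2^2\,\Pi_n(d\la\given C^n)\lesssim\rho^2\lesssim r^2_{n/\log n}(\alpha,\Delta),
\]
where
\[
\rho^2=\frac{\log n}n+m^{-2\alpha}+\sum_{k\ge1}\min\Big\{|\theta_k^0|^2,\frac{k^2\log n}{n\,d(k\Delta)^2}\Big\}.
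\]
\item[(ii)] Let $\Delta$ be fixed and badly approximable. If an estimator satisfies $\EE_{\bar\la}\|\hat\la-\bar\la\|_2^2=O(n^{-\gamma})$ for some $\gamma>2\alpha/(2\alpha+4)$, then for large $n$
\[
\sup_{\la\in\FF_\alpha}\EE_\la\|\hat\la-\la\|_2^2\gtrsim r^2_{n/\log n}(\alpha,\Delta).
\]
\end{enumerate}
\end{theorem}

By Markov's inequality, (i) implies that the posterior contracts at the rate $r_{n/\log n}(\alpha,\Delta)$. By Jensen's inequality the posterior mean has the same risk bound. The sum in $\rho^2$ is an ideal risk in the sense of \citet{DJ}, so a resonant frequency contributes to it only if the truth has energy there. Since $\bar\la$ belongs to every class, (ii) applies to any estimator that is minimax up to logarithms for some smoothness larger than $\alpha$. For badly approximable widths the posterior therefore has exactly the best adaptive rate.

\subsection{Lower bounds for other priors}

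Many priors pay a price proportional to $k$, on the logarithmic scale, to produce a pure oscillation of frequency $k$. With full observations this is harmless. Here it is not.

\begin{theorem}[Lower bound for smoothing priors]\label{th:spline}
Fix $\alpha>1/2$ and an irrational $\Delta$. Let $\tilde\Pi_n$ be priors on periodic intensities. Suppose that for some $\kappa>0$, some $\gamma_n$ with $1\ll n\gamma_n^2\ll n^{1/(2\alpha+5)}$ and all large $n$,
\begin{align}
\tilde\Pi_n(\|\la-\bar\la\|_\infty\le\gamma_n)&\ge e^{-n\gamma_n^2},\label{eq:pm}\\
\tilde\Pi_n(\|\la-\bar\la-a\cos(2\pi k\,\cdot)\|_2\le\kappa a)&\le e^{-\kappa k}\qquad(a>0,\ k\ge1/\kappa).\label{eq:tone}
\end{align}
Then there are $c>0$ and $\la_n\in\FF_\alpha$ such that, along a subsequence,
\[
\EE_{\la_n}\tilde\Pi_n\big(\|\la-\la_n\|_2\le cn^{-\alpha/(2\alpha+5)}\given C^n\big)\to0 .
\]
If $\Delta$ is badly approximable, this holds along the whole sequence.
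\end{theorem}

Condition \eqref{eq:tone} holds for any fixed prior on splines of a given order whose number of knots has an exponential tail. Indeed, a spline with at most $k/2$ knots is a polynomial on at least half of the $k$ periods of the cosine, and so lies outside the ball if $\kappa$ is small. The prior of \citet{BSZ} is of this kind. It satisfies \eqref{eq:pm} with $n\gamma_n^2=\log^2n$, as one sees from the splines without inner knots.

Condition \eqref{eq:tone} also holds for a fixed mixture of stationary periodic Gaussian processes with nonincreasing spectrum, conditioned on the bounds. For $\kappa\le1/4$ the event forces $\theta_k\neq0$ and $\sum_{1\le i<k}|\theta_i|^2\le|\theta_k|^2$, which has probability at most $2^{1-k}$ under each Gaussian component.

Sparsity in the Fourier domain removes this obstacle, but is not enough by itself.

\begin{theorem}[Lower bound for equal odds]\label{th:equal}
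Let $\alpha>1$, and let $\Pi_n'$ be the prior of Section~\ref{sec:prior} with $t_k=A\sqrt{\log n}$ for all $k$. There are $M_1,M_2,L,\zeta$ and a badly approximable $\Delta$ such that, for every sufficiently large $A$, some $c>0$ and some $\la_n\in\FF_\alpha$,
\[
\EE_{\la_n}\Pi_n'\Big(\|\la-\la_n\|_2\le c\Big(\frac{\log n}n\Big)^{\frac{\alpha-1}{2\alpha+2}}\ \Big|\ C^n\Big)\to0 .
\]
\end{theorem}

Note that $(\alpha-1)/(2\alpha+2)<\alpha/(2\alpha+4)$, so the loss is again polynomial.

\section{Concluding remarks}\label{sec:con}

Counts over bins of a fixed width can determine a smooth periodic intensity completely, and the ranked prior recovers it at the minimax rate up to a logarithm. For fixed irrational widths this is not automatic: priors that are optimal for fully observed processes can lose a power of $n$.

Several questions remain. Our proofs do not cover $\alpha\le1/2$, widths tending to zero, or an unknown period. We have shown that the logarithm is necessary only for badly approximable widths. The value of $A$ that the proof requires is large, and we have not studied its practical calibration, the cost of posterior sampling, or the coverage of credible sets.

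\appendix

\section{Proofs}

The letters $c,C$ denote positive constants that depend only on $M_1,M_2,\Delta_0,\Delta_1$ and may change from line to line. Constants hidden in $\lesssim$ may also depend on $\alpha,L,\zeta,A$, and on $\Delta$ in statements where $\Delta$ is fixed. We put
\[
\ip fg=\frac1n\sum_{j=1}^nf(x_j)\overline{g(x_j)},\qquad\|f\|_n^2=\ip ff,\qquad\chi(h)=\ip{e_h}1 .
\]
The Wiener norm $\|f\|_W=\sum_k|\hat f(k)|$ is submultiplicative and dominates $\|f\|_\infty$. For vectors, $\|\cdot\|$ is the Euclidean norm. Summation over dyadic blocks gives $\sum_{|k|\ge H}|\theta_k|\lesssim H^{1/2-\alpha}$ on $\FF_\alpha$.

We use Dirichlet's theorem: for real $Q\ge1$ there is an integer $1\le q\le Q$ with $d(q\Delta)\le1/Q$. If $\Delta$ is badly approximable, this $q$ satisfies $q\asymp Q$.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:design}
Let $n^{-1/2}\le\delta\le1$, and let $m$ be the smallest positive integer with $d(m\Delta)\le\delta$. Then $m\le1/\delta$, and the following hold.
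\begin{enumerate}
\item[(i)] For $0<|h|<m$ we have $d(h\Delta)\ge1/(2m)$ and $|\chi(h)|\le n^{-1/2}$. Moreover,
\[
\sum_{0<|h|<m}|\chi(h)|\le\frac{Cm\log(2m)}n,\qquad\sum_{0<h<m}d(h\Delta)^{-2}\le Cm^2 .
\]
\item[(ii)] For periodic, absolutely continuous $g$ we have $\|g\|_n\le C(\|g\|_2+\|g'\|_2/m)$. For any $f$ and any set $I$ of at most $2m+1$ consecutive integers, $\sum_{k\in I}|\ip f{e_k}|^2\le C\|f\|_n^2$.
\item[(iii)] Let $\la\in\FF_\alpha$, $1\le H<m$ and $\tau=\sum_{|k|>H}s_k\theta_ke_k$. Then
\[
\|\tau\|_2+\|\tau\|_n\lesssim H^{-1-\alpha},\qquad\|\tau\|_W\lesssim H^{-1/2-\alpha},\qquad
\sum_{|k|\le H}\Big|\frac{\ip\tau{e_k}}{s_k}\Big|^2\lesssim H^{-2\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $m$ is Dirichlet's theorem.

(i) Let $0<h<m$ and let $p,p'$ be the integers nearest to $h\Delta$ and $m\Delta$. If $pm=p'h$, then $d(h\Delta)=(h/m)d(m\Delta)\le\delta$, which is false. Hence
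\[
1\le|pm-p'h|\le m\,d(h\Delta)+h\,d(m\Delta)\le2m\,d(h\Delta).
\]
So any $m$ consecutive multiples of $\Delta$ are $1/(2m)$-separated modulo $1$. The other claims follow from this, from $d(h\Delta)>\delta$, and from $|\chi(h)|\le1/(2n\,d(h\Delta))$.

(ii) If $U$ is an interval of length $a$ containing $x$, then $|g(x)|^2\le(2/a)\int_U|g|^2+2a\int_U|g'|^2$. Take $a=1/(2m)$ and sum over at most $2n/m$ blocks of $m$ consecutive design points. This proves the first claim. It implies $\|g\|_n\le C\|g\|_2$ for trigonometric polynomials of degree at most $m$. The second claim follows by duality, after multiplying $f$ by a suitable $e_l$.

(iii) Let $F=\sum_{|k|>H}\theta_ke_k/(2\pi \mathrm{i}k)$, so that $\tau=F(\cdot+\Delta)-F$. Both $F$ and $\tau$ have $L^2$ norm $\lesssim H^{-1-\alpha}$, Wiener norm $\lesssim H^{-1/2-\alpha}$ and a derivative of $L^2$ norm $\lesssim H^{-\alpha}$. By (ii), their norms $\|\cdot\|_n$ are $\lesssim H^{-1-\alpha}$. Since $x_j+\Delta=x_{j+1}$, summation by parts gives
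\[
|\ip\tau{e_k}-2\pi \mathrm{i}k\,s_k\ip F{e_k}|\le2\|F\|_\infty/n .
\]
By (i), (ii) and \eqref{eq:s}, the last sum in (iii) is $\lesssim H^2\|F\|_n^2+\|F\|_\infty^2H^2m^2/n^2$. This is $\lesssim H^{-2\alpha}$, because $H\le m\le\sqrt n$.
\end{proof}

The second part of the next lemma adapts Khintchine's classical construction in inhomogeneous approximation; see \citet{Cassels}.

\begin{lemma}\label{lem:arith}
In the construction of Section~\ref{sec:prior}, let $m\ge16$. For $0<|k|\le K$,
\[
b(k)\le2,\qquad d(k\Delta)\ge\frac{2^{-16}}{K+1-|k|}.
\]
\end{lemma}

\begin{proof}
Suppose $k_0\to k_1\to k_2\to k_3$. Put $y_j=d(k_j\Delta)$, $p=|k_1-k_0|$ and $p'=|k_2-k_1|$, so that $1\le p,p'\le D$. Then $y_2<1/(16D)$, $d(p\Delta)\le2y_1$ and $y_2/2\le d(p'\Delta)\le2y_2$. Both $p'd(p\Delta)$ and $p\,d(p'\Delta)$ are less than $1/2$, so both equal $d(pp'\Delta)$. Hence $y_2/2\le2Dy_1$, which contradicts $k_1\to k_2$.

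For the second claim it suffices to exhibit one integer $K\in[m/16,m/4]$ that satisfies it. Put $\eta_0=1$. Recursively choose a positive integer $q_j\le4/\eta_{j-1}$ with $\eta_j:=d(q_j\Delta)\le\eta_{j-1}/4$, and stop at the first index $j^*$ with $q_{j^*}\ge m$. By Lemma~\ref{lem:design}(i), $\eta_j\ge1/(2m)$ for $j<j^*$, so $j^*$ is finite.

Every closed interval of length $1/16$ contains one of length $1/64$ on which $d\ge1/64$. Start from $[m/8,m/4]$ and apply this fact to $x\eta_j$, successively for $j=j^*-1,\dots,1$. At stage $j$ the current interval has length at least $1/(16\eta_j)$, and it is replaced by one of length $1/(64\eta_j)\ge1/(16\eta_{j-1})$. We obtain $x\in[m/8,m/4]$ with $d(x\eta_j)\ge1/64$ for $1\le j<j^*$. Take $K=\lfloor x\rfloor$.

Let $1\le k\le K$ and $l=K+1-k\ge|x-k|$. Let $j$ be the first index below $j^*$ with $\eta_j\le1/(128l)$, or $j=j^*$ if there is none. In both cases $q_j<512\,l$. If $j<j^*$, then
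\[
q_j\,d(k\Delta)\ge d(k\eta_j)\ge\tfrac1{64}-l\eta_j\ge\tfrac1{128}.
\]
If $j=j^*$, then $d(k\Delta)\ge1/(2m)\ge1/(1024\,l)$.
\end{proof}

The last lemma is a simple form of the commutator argument for decay of inverse matrices; compare \citet{Jaffard}.

\begin{lemma}\label{lem:inv}
Let $\la_0\in\FF_\alpha$, $w=1/\mu_{\la_0}$ and $\Gamma=(\hat w(k-i))_{|k|,|i|\le K}$. Then $\|w\|_W\le C$, $\sum_l|l\,\hat w(l)|\lesssim1$, and the spectrum of $\Gamma$ lies in $[c,C]$. For every principal submatrix $\Gamma_S$ and every $k\in S$,
\[
\sum_{i\in S}|\Gamma_S^{-1}(k,i)|\le C,\qquad\sum_{i\in S,\ |i-k|>D}|\Gamma_S^{-1}(k,i)|\le CD^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $c\le w\le C$ and $w'=-w^2(\la_0(\cdot+\Delta)-\la_0)$. So $\|w'\|_\infty\le C$, whence $\|w\|_W\le C$ and $\|w'\|_W\le2\|w\|_W^2\|\la_0\|_W\lesssim1$. The matrix $\Gamma_S$ is a compression of multiplication by $w$, so its spectrum lies in $[c,C]$. With $X=\mathrm{diag}(k)_{k\in S}$, the commutator $[X,\Gamma_S]$ is a compression of multiplication by $w'/(2\pi \mathrm{i})$. Therefore $[X,\Gamma_S^{-1}]=-\Gamma_S^{-1}[X,\Gamma_S]\Gamma_S^{-1}$ has norm at most $C$. It follows that $\sum_i(1+(k-i)^2)|\Gamma_S^{-1}(k,i)|^2\le C$. Now apply the Cauchy--Schwarz inequality.
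\end{proof}

\subsection{Proof of Theorem \ref{th:minimax} and Corollary \ref{cor}}

For the upper bound use Lemma~\ref{lem:design} with $\delta=n^{-1/2}$, and let $H_0$ attain the minimum that defines $r_n$. If $H_0<4$ or $H_0>m$, then $r_n\gtrsim1$ and the estimator $\bar\la$ suffices. Otherwise put $H=\lfloor H_0/4\rfloor$ and
\[
\hat\la=\sum_{|k|\le H}\frac{Y_k}{s_k}e_k,\qquad Y_k=\frac1n\sum_jC_je_{-k}(x_j).
\]
The variance of $Y_k$ is at most $C/n$, and
\[
\EE_\la Y_k=s_k\theta_k+\sum_{|i|\le H,\ i\ne k}s_i\theta_i\chi(i-k)+\ip\tau{e_k}.
\]
The middle term is $\lesssim n^{-1/2}$ in modulus by Lemma~\ref{lem:design}(i). By part (iii), the risk is $\lesssim H^{-2\alpha}+n^{-1}\sum_{|k|\le H}|s_k|^{-2}\lesssim r_n^2$.

For the lower bound put $\bar a_k=k/(\sqrt n\,d(k\Delta))\in(0,\infty]$. Let $H$ be the smallest positive integer with $\sum_{k=1}^H\bar a_k^2\ge H^{-2\alpha}$. Then $r_n^2\lesssim H^{-2\alpha}$. Choose $0\le a_k\le\bar a_k$ with $\sum_{k=1}^Ha_k^2=H^{-2\alpha}$. Since $\alpha>1/2$, the functions
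\[
\bar\la+\kappa_0\sum_{k=1}^H\pm a_k\cos(2\pi k\,\cdot)
\]
belong to $\FF_\alpha$ for a small constant $\kappa_0$. Changing one sign changes each bin mean by at most $2\kappa_0/\sqrt n$, so the two laws have bounded Kullback--Leibler divergence. In this situation Assouad's lemma \citep[Theorem 2.12]{Tsybakov} gives a fixed positive error probability for each sign. The minimax risk is therefore $\gtrsim\sum_ka_k^2=H^{-2\alpha}$.

The integral of $\cos(2\pi k\,\cdot)$ over any interval is at most $1/k$ in modulus. For arbitrary bins the same argument thus applies with $\bar a_k=k/\sqrt n$, and then $H\asymp n^{1/(2\alpha+3)}$. This proves the theorem.

Part (i) of the corollary is immediate from the definition of $r_n$. For (ii), suppose that $d(k\Delta)\gtrsim k^{-1-\eps}$ for all $k\ge1$. This holds with $\eps=0$ for badly approximable $\Delta$, and, by the Borel--Cantelli lemma, with every $\eps>0$ for almost every $\Delta$. The points $k\Delta$, $0\le k<H$, are then separated modulo $1$ by a multiple of $H^{-1-\eps}$, so $V(H)\lesssim H^{4+2\eps}$. For $H\ge2$, Dirichlet's theorem gives $q<H$ with $d(q\Delta)\le2/H$, and then $q\gtrsim H^{1/(1+\eps)}$. So $V(H)\gtrsim H^{4-2\eps}$, and (ii) follows.

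For (iii), let $\Delta=p/l$ and $h=n^{-1/(2\alpha+3)}$. For $k\le H=\lfloor1/(2lh)\rfloor$ we have $d(k\Delta_n)\ge kh$, so $V(H)\le H/h^2$. This gives the upper bound, and the theorem gives the lower bound. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proofmain}

Let $H$ attain the minimum that defines $r_{n/\log n}$. If $H\le m$, each term of $\rho^2$ is $\lesssim r^2_{n/\log n}$. If $H>m$, then $r_{n/\log n}\ge1/A$, while $\rho\lesssim1$. This proves the second inequality in (i).

The loss is bounded by $M_2^2$. For the first inequality we may therefore assume that $\rho$ is below any prescribed constant, so that $n$, $m$ and $K$ are large. We use Lemma~\ref{lem:design} with $\delta=A\sqrt{\log n/n}$. In particular,
\begin{equation}\label{eq:m}
2K+1\le m\le A^{-1}\sqrt{n/\log n},\qquad\sum_{0<|h|<m}|\chi(h)|\le C/m,\qquad K^{-\alpha}\lesssim\rho .
\end{equation}
Write $\mu=\mu_\la$, $\mu_0=\mu_{\la_0}$ and $w=1/\mu_0$. Let $B$ be the convex set of real trigonometric polynomials $\la$ of degree at most $K$ with $\Delta M_1/2\le\mu\le2\Delta M_2$. Let $P$ be the probability measure proportional to $1_Be^{\ell}\,d\nu$. The posterior is $P$ conditioned on $\{M_1\le\la\le M_2\}$. We study $P$ and return to this conditioning at the end. A frequency $k$ is called active if $\theta_k\ne0$ or $k=0$.

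\medskip\noindent\emph{Step 1: noise and curvature.}
Put $\xi_j=C_j-\mu_0(x_j)$. With probability at least $1-1/n$,
\[
\sup_{x\in\RR}\Big|\sum_j\xi_je^{2\pi \mathrm{i}jx}\Big|\le C\sqrt{n\log n}.
\]
This follows from Bernstein's exponential inequality on a grid of mesh $n^{-2}$, because the derivative of the sum is at most $2\pi n$ times its supremum. From now on we work on this event. For every $h$ it gives
\begin{equation}\label{eq:noise}
\Big|\sum_j\xi_jh(x_j)\Big|\le C\sqrt{n\log n}\,\|h\|_W .
\end{equation}
Let $g$ be a real trigonometric polynomial of degree at most $K$. By \eqref{eq:m}, $\|g\|_n^2$ is within a factor $2$ of $\|g\|_2^2$. As $\|g^2\|_W\le(2K+1)\|g\|_2^2$, we also have $|\sum_j\xi_jg(x_j)^2|\le(C/A)n\|g\|_2^2$. Hence, for $A$ large and all $\la\in B$,
\begin{equation}\label{eq:curv}
cn\|g\|_2^2\le\sum_j\frac{C_j\,g(x_j)^2}{\mu(x_j)^2}\le Cn\|g\|_2^2 .
\end{equation}
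The middle expression is minus the second derivative of $\ell$ when $\mu$ moves in the direction $g$.

\medskip\noindent\emph{Step 2: a preliminary rate for $\mu$.}
Put
\[
J=\min\{K,\lceil(n/\log n)^{1/(2\alpha+3)}\rceil\},\qquad\eps=J^{-1-\alpha}.
\]
Then $J\log n\lesssim n\eps^2$, and
\begin{equation}\label{eq:cases}
\eps^2\le\min\{J\log n/n,\ (\log n/n)^{3/4}\}\qquad\text{if }J<K .
\end{equation}
Whether $J<K$ or $J=K$, we may thus assume that $\sqrt K\eps$ is as small as we wish. By a Neumann series, $\|1/\mu\|_W\le2\|w\|_W\le C$ whenever $\|\mu-\mu_0\|_W\le c$.

Let $\la^*$ be the Fourier series of $\la_0$ truncated at $J$, and put $\mu^*=\mu_{\la^*}$. By Lemma~\ref{lem:design}(iii), $\|\mu^*-\mu_0\|_n\lesssim\eps$ and $\|\mu^*-\mu_0\|_W\lesssim\sqrt J\eps$. So $\la^*\in B$ and $\|1/\mu^*\|_W\le C$. Let $\la\in B$ have $N$ active positive frequencies, and put $g=\mu-\mu^*$. The derivative of $\ell$ at $\la^*$ towards $\la$ is
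\[
\sum_j\xi_j\frac{g(x_j)}{\mu^*(x_j)}+n\ip{\mu_0-\mu^*}{g/\mu^*}.
\]
Use \eqref{eq:noise}, \eqref{eq:curv} and $\|g\|_W^2\le(2N+2J+1)\|g\|_2^2$. For some $C'\lesssim1$ we obtain
\begin{equation}\label{eq:crude}
\ell(\la)-\ell(\la^*)\le CN\log n+C'n\eps^2-cn\|g\|_2^2 .
\end{equation}
For $1\le k\le K$ we have $1/n\le|s_k|\le1$, by \eqref{eq:s} and Lemma~\ref{lem:design}(i). So $|\theta_k|\le Cn$ on $B$, and for $A$ large
\[
\int_Bn^{CN}\,d\nu\le C\big(1+Cn^{C+2-A^2}\big)^K\le C .
\]
On the other hand, consider the $\la$ with $|\theta_k-\theta_k^0|\le1/n$ for $0\le k\le J$ and $\theta_k=0$ for $k>J$. They lie in $B$, they satisfy $|\ell(\la)-\ell(\la^*)|\lesssim1$, and their $\nu$-measure is at least $e^{-C''J\log n}$ with $C''\lesssim1$. Hence for some $M\lesssim1$ the set
\[
B^\circ=\{\la\in B:\|\mu-\mu^*\|_2\le M\eps\}
\]
has $P(B^\circ)\ge1-1/n$. On $B^\circ$,
\begin{equation}\label{eq:inner}
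\|\mu-\mu_0\|_2+\|\mu-\mu_0\|_n\lesssim\eps,\qquad\|\mu-\mu_0\|_W\lesssim\sqrt K\eps,\qquad\|1/\mu\|_W\le C .
\end{equation}

\medskip\noindent\emph{Step 3: one coordinate at a time.}
For $|k|\le K$ define the standardized coefficient and the score by
\[
u_k=\sqrt n\,s_k\theta_k,\qquad G_k=\frac1{\sqrt n}\sum_j\Big(\frac{C_j}{\mu(x_j)}-1\Big)e_{-k}(x_j).
\]
We claim that outside a subset of $B^\circ$ of $P$-measure $O(1/n)$,
\begin{equation}\label{eq:kkt}
\begin{aligned}
|G_k|&\le C\sqrt{\log n}&&\text{for all active }k,\\
|G_k|&\le Ct_k&&\text{for all inactive }k,\\
|u_k|&\ge ct_k&&\text{for all active }k\ne0 .
\end{aligned}
\end{equation}
By conjugation it suffices to consider $k\ge0$. Fix $k\ge1$, condition on the other coefficients, and let $\varphi(u)$ be the log-likelihood as a function of $u=u_k$. The conditional law of $u$ is proportional to $e^{\varphi}(\delta_0+p_k\mathrm{Leb}_\CC)$, restricted to a convex set $B_k$ of area at most $Cn$. Here $p_k=e^{-t_k^2}/(n|s_k|^2)$ lies between $e^{-t_k^2}/n$ and $ne^{-t_k^2}$. If $u$ corresponds to a point of $B^\circ$ and $|z|\lesssim\sqrt{\log n}$, then $u+z\in B_k$ by \eqref{eq:inner}, and by \eqref{eq:curv}
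\begin{equation}\label{eq:move}
\varphi(u+z)\ge\varphi(u)+2\,\mathrm{Re}(z\overline{G_k})-C|z|^2 .
\end{equation}

Let $y\asymp\sqrt{\log n}$ and suppose that $|G_k|\ge y$ at such a point $u$. Move a distance $y/(2C)$ in the direction of $G_k$. By \eqref{eq:move}, this gives a unit disc in $B_k$ on which $\varphi\ge\varphi(u)+cy^2$. The nonzero points $u$ of this kind therefore have total conditional probability at most $Cne^{-cy^2}$. If $u=0$ is of this kind, its probability is at most $e^{-cy^2}/p_k$. These bounds are below $n^{-2}$ for $y=C\sqrt{\log n}$ and $y=Ct_k$, respectively. The first bound also holds for $k=0$, with intervals in place of discs.

Next suppose that $|G_k|\le C\sqrt{\log n}$ and $0<|u|\le ct_k$. For $c$ small, \eqref{eq:move} with $z=-u$ gives $\varphi(u)\le\varphi(0)+t_k^2/2$. These points have probability at most $\pi t_k^2p_ke^{t_k^2/2}\le n^{-2}$, if $A$ is large. A union bound over $k$ proves \eqref{eq:kkt}. The next two steps are deterministic, and concern a fixed $\la\in B^\circ$ that satisfies \eqref{eq:kkt}.

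\medskip\noindent\emph{Step 4: aliasing and the cutoff.}
We construct $(\theta^\circ_k)_{|k|\le K}$, depending on $\la$, such that with $u_k^\circ=\sqrt n\,s_k\theta_k^\circ$,
\begin{equation}\label{eq:lin}
\max_{|k|\le K}\big|G_k-(\Gamma(u^\circ-u))_k\big|\le C\sqrt{\log n},\qquad
\sum_{|k|\le K}|\theta_k^\circ-\theta_k^0|^2\lesssim K^{-2\alpha}.
\end{equation}
Write $f=\mu_0-\mu=g+\tau$, where now $g$ has degree at most $K$ and $\tau$ is the Fourier tail of $\mu_0$ beyond $K$. Put $\tau_i=\ip\tau{e_i}$. Then
\[
G_k=\frac1{\sqrt n}\sum_j\frac{\xi_je_{-k}(x_j)}{\mu(x_j)}+\sqrt n\,\ip{wf}{e_k}+\sqrt n\,z_k',\qquad z_k'=\ip{wf^2/\mu}{e_k}.
\]
The first term is at most $C\sqrt{\log n}$ in modulus, by \eqref{eq:noise} and \eqref{eq:inner}. By \eqref{eq:inner} and Lemma~\ref{lem:design}(ii), $\max_k|z_k'|\lesssim\eps^2$ and $\|z'\|\lesssim\sqrt K\eps^2$.

Next, $\ip{wf}{e_k}=\sum_i\hat w(k-i)\ip f{e_i}$. The terms with $|i|>m/2$ have $|k-i|>m/4$. By Lemmas~\ref{lem:design}(ii) and \ref{lem:inv} they contribute a vector, indexed by $|k|\le K$, of norm at most
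\[
C\|f\|_n\sum_{|l|>m/4}|\hat w(l)|\lesssim\eps/m .
\]
Replacing $\ip g{e_i}$ by $\hat g(i)$ for $|i|\le m/2$ causes an error of norm $\lesssim\eps/m$, by \eqref{eq:m} and Young's inequality. Thus
\[
\ip{wf}{e_k}=\sum_{|i|\le K}\Gamma(k,i)(\hat g(i)+\tau_i)+y_k+z_k,\qquad
y_k=\sum_{K<|i|\le m/2}\hat w(k-i)\tau_i,
\]
with $\|z\|\lesssim\eps/m$. Let $\Omega=\mathrm{diag}(K+1-|k|)$. Since $K+1-|k|\le|k-i|$ for $|i|>K$,
\[
\|\Omega y\|\le C\|\tau\|_n\sum_l|l\,\hat w(l)|\lesssim K^{-1-\alpha}.
\]

If $J<K$, then \eqref{eq:cases} gives $\sqrt n\max_k|z_k+z_k'|\le\sqrt{\log n}$, as $m$ and $n$ are large. In this case put $\tilde y=y$. If $J=K$, then $\|z+z'\|\lesssim K^{-2-\alpha}$ because $\alpha>1/2$, and we put $\tilde y=y+z+z'$. In both cases $\|\Omega\tilde y\|\lesssim K^{-1-\alpha}$, and the first part of \eqref{eq:lin} holds for
\[
\theta_k^\circ=\theta_k^0+\frac{\tau_k+(\Gamma^{-1}\tilde y)_k}{s_k}.
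\]
The entries of $[\Omega,\Gamma]$ are bounded by $|k-i||\hat w(k-i)|$, so this matrix has norm $\lesssim1$. From
\[
\Omega\Gamma^{-1}=\Gamma^{-1}\Omega-\Gamma^{-1}[\Omega,\Gamma]\Gamma^{-1}
\]
and $\|\tilde y\|\le\|\Omega\tilde y\|$ we get $\|\Omega\Gamma^{-1}\tilde y\|\lesssim K^{-1-\alpha}$. Lemma~\ref{lem:arith} gives $1/|s_k|\le CK(K+1-|k|)$. Together with Lemma~\ref{lem:design}(iii), this proves the second part of \eqref{eq:lin}.

\medskip\noindent\emph{Step 5: the role of the ranks.}
Put $v=u^\circ-u$ and $\sigma_k=\sqrt{\log n/n}/|s_k|$. By \eqref{eq:kkt} and \eqref{eq:lin}, $|(\Gamma v)_i|$ is at most $C\sqrt{\log n}$ for active $i$ and at most $Ct_i$ for inactive $i$. Since $t_i\le A^3\sqrt{\log n}$, Lemma~\ref{lem:inv} gives
\begin{equation}\label{eq:sup}
|\theta_k-\theta_k^\circ|\lesssim\sigma_k\qquad(|k|\le K).
\end{equation}
Now let $k\ne0$ be active. Define
\[
I=\{i:\ |i|\le K,\ |i-k|\le D,\ i\text{ is inactive},\ b(i)\ge b(k)\},
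\]
and let $S$ be the complement of $I$ in $\{-K,\dots,K\}$. Then $k\in S$ and $v_I=u_I^\circ$, so
\[
v_S=\Gamma_S^{-1}(\Gamma v)_S-\Gamma_S^{-1}\Gamma_{S,I}\,u_I^\circ .
\]
An index $i\in S$ with $|i-k|\le D$ is active or has lower rank than $k$. Either way, $|(\Gamma v)_i|\le Ct_k/A$. By Lemma~\ref{lem:inv}, the other indices of $S$ contribute at most $CD^{-1/2}A^3\sqrt{\log n}\le Ct_k/A$ to $|v_k|$. Therefore
\[
ct_k\le|u_k|\le|u_k^\circ|+Ct_k/A+C\|u_I^\circ\| .
\]
The constants $c,C$ do not depend on $A$, so for $A$ large the middle term on the right is at most $ct_k/2$. Hence some $i\in I\cup\{k\}$ has $|u_i^\circ|\gtrsim\sqrt{\log n}$, that is, $|\theta_i^\circ|\gtrsim\sigma_i$.

As $b(i)\ge b(k)$, there is no arrow $k\to i$, and so $d(i\Delta)\le8D\,d(k\Delta)$. Also $i\ne0$, so $|k|\le(D+1)|i|$. By \eqref{eq:s} it follows that $\sigma_k\lesssim\sigma_i$. With \eqref{eq:sup} we obtain
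\begin{equation}\label{eq:point}
|\theta_k-\theta_k^\circ|\lesssim\max_{0<|i|\le K,\ |i-k|\le D}\min\{|\theta_i^\circ|,\sigma_i\}.
\end{equation}
For inactive $k$ the left-hand side equals $|\theta_k^\circ|$, and \eqref{eq:point} follows directly from \eqref{eq:sup}.

\medskip\noindent\emph{Step 6: conclusion.}
Square \eqref{eq:point} and sum over $k\ne0$. Using \eqref{eq:sup} for $k=0$, \eqref{eq:lin} and \eqref{eq:m}, we get $\|\la-\la_0\|_2\lesssim\rho$. Summing without squaring gives, for every $H\ge1$,
\[
\|\la-\la_0\|_W\lesssim\sigma_0+\sum_{k=1}^K\min\{|\theta_k^0|,\sigma_k\}+K^{1/2-\alpha}
\lesssim\sqrt H\rho+H^{1/2-\alpha}+K^{1/2-\alpha}.
\]
For $H=\lceil\rho^{-1/\alpha}\rceil$ this is $\lesssim\rho^{1-1/(2\alpha)}$. As $\rho$ is small, $\|\la-\la_0\|_\infty\le\zeta$, and so $M_1\le\la\le M_2$.

Thus $P$ gives mass $1-O(1/n)$ to a set on which $\|\la-\la_0\|_2\lesssim\rho$ and the bounds hold. The same is then true of the posterior. The complement of this set and the exceptional event of Step 1 add $O(1/n)\lesssim\rho^2$ to the risk. This proves (i).

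\medskip
For (ii) we use a two-point argument as in \citet{BL}. For a large constant $R$, choose $q\asymp(n/\log n)^{1/(2\alpha+4)}$ with $q^{2\alpha+4}\ge Rn/\log n$ and $d(q\Delta)\le1/q$. Let $a=\kappa_0q^{-\alpha}$ and $\la_1=\bar\la+a\cos(2\pi q\,\cdot)$, with $\kappa_0\le1$ so small that $\la_1\in\FF_\alpha$. The bin means of $\la_1$ and $\bar\la$ differ by at most $a/q^2$. Hence
\[
\EE_{\bar\la}(d\PP_{\la_1}/d\PP_{\bar\la})^2\le\exp(Cna^2/q^4)\le n^{C/R}.
\]
The event $U=\{\|\hat\la-\bar\la\|_2>a/4\}$ has $\PP_{\bar\la}(U)=O(n^{-\gamma'})$, where $\gamma'=\gamma-2\alpha/(2\alpha+4)>0$. For $R>C/\gamma'$ the Cauchy--Schwarz inequality gives $\PP_{\la_1}(U)\to0$. Off $U$ we have $\|\hat\la-\la_1\|_2\ge a/4$, and $a\asymp r_{n/\log n}(\alpha,\Delta)$ by Corollary~\ref{cor}. \qed

\subsection{Proof of Theorem \ref{th:spline}}

We use the prior mass method of \citet{Castillo}. Let $R$ be a large constant. There are infinitely many $q$ with $d(q\Delta)\le1/q$. So for infinitely many $n$ we can choose such a $q$ with
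\[
q^{2\alpha+5}\ge Rn,\qquad q\asymp n^{1/(2\alpha+5)} .
\]
If $\Delta$ is badly approximable, we can do so for all large $n$. Put $a=\kappa_0q^{-\alpha}$ and $\la_n=\bar\la+a\cos(2\pi q\,\cdot)\in\FF_\alpha$, as above.

On the set in \eqref{eq:pm}, the bin means differ from those of $\la_n$ by at most $C\eta$, where $\eta=\gamma_n+a/q^2$. Average $\ell(\la)-\ell(\la_n)$ over the prior conditioned on this set. Under $\la_n$ the result has mean at least $-Cn\eta^2$ and variance at most $Cn\eta^2$. Note that $n\eta^2\to\infty$ and $n\eta^2\le o(q)+2q/R$. By the inequalities of Jensen and Chebyshev, with probability tending to one,
\[
\int e^{\ell(\la)-\ell(\la_n)}\,\tilde\Pi_n(d\la)\ge e^{-Cn\eta^2}\ge e^{-\kappa q/2},
\]
provided $R$ is large. By \eqref{eq:tone}, the same integral over $\{\|\la-\la_n\|_2\le\kappa a\}$ has expectation at most $e^{-\kappa q}$. The expected posterior mass of this ball therefore tends to zero, and $a\asymp n^{-\alpha/(2\alpha+5)}$. \qed

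\subsection{Proof of Theorem \ref{th:equal}}

Fix a badly approximable $\Delta<1/16$. For a weight function $w\ge0$ put
\[
\beta=\int_0^1w(x)\cos^2(2\pi x)\,dx,\qquad
\beta_l=\frac{\big|\int_0^1w(x)\cos(2\pi x)e_l(x)\,dx\big|^2}{\int_0^1w(x)\,dx}.
\]
We first find a trigonometric polynomial $\la_*>1$ such that $w=1/\mu_{\la_*}$ satisfies
\begin{equation}\label{eq:beta}
\sup_{l\ne0}\beta_l<\beta_0,\qquad\beta<2\beta_0 .
\end{equation}
These inequalities hold for the indicator of $[0,1/8-\Delta]$, because $\cos(2\pi x)>1/\sqrt2$ there and $\beta_l\to0$. They are stable under small $L^1$ perturbations of $w$. Let $\psi\ge0$ be continuous and periodic, with zero set $[0,1/8]$ modulo $1$. As $R\to\infty$, $1/\mu_{2+R\psi}$ converges in $L^1$ to a multiple of the indicator. So we may take for $\la_*$ a uniform approximation of $2+R\psi$ with $R$ large.

Put $M_1=1/2$, $M_2=\|\la_*\|_\infty+1$ and $\zeta=1/4$, and choose $L$ so that $\la_*$ satisfies the tail condition with $L/2$. Let $N_*$ be the number of its active positive frequencies. By \eqref{eq:beta} there is $h>0$ with
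\[
h\beta_0>1>h(\beta-\beta_0).
\]
Let $t=A\sqrt{\log n}$. Choose $q\asymp(\sqrt n/t)^{1/(1+\alpha)}$ with $d(q\Delta)\asymp1/q$, and define the trigonometric polynomial $\la_n$ by
\[
\mu_{\la_n}=\mu_{\la_*}+f,\qquad f(x)=2t\sqrt{h/n}\,\cos(2\pi x)\cos(2\pi qx).
\]
The function $f$ has frequencies $q\pm1$, where $|s_{q\pm1}|\asymp1/q$. So $\la_n\in\FF_\alpha$ for large $n$, if the constant in the choice of $q$ is small. Also $K\asymp\sqrt{n/\log n}\gg q$ and $|s_q|\asymp q^{-2}$, and $\la_n$ has no component at frequency $q$.

For $\la$ with $N$ active positive frequencies put $g=\mu_\la-\mu_{\la_n}$ and
\[
\Phi(\la)=\frac n{2t^2}\int_0^1wg^2+N-N_* .
\]
If a frequency of $\la_*$ is inactive, then $\Phi\gtrsim n/t^2$. Otherwise the infimum of $\Phi$ over the coefficients is
\[
\begin{array}{ll}
h\beta+o(1)&\text{if no further frequency is active},\\
1+h(\beta-\beta_l)+o(1)&\text{if the only further one is }q+l,\\
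\text{at least }2&\text{if two or more further ones are active}.
\end{array}
\]
These values come from projecting $f$ in $L^2(w)$, and the $o(1)$ is uniform in $l$. Indeed, all Gram matrices have spectrum in $[c,C]$, and $\hat w(i)\to0$ as $|i|\to\infty$. If $q+l\le q/2$, then $f$ is asymptotically orthogonal to the model and $\beta_l=o(1)$. If $q+l>q/2$, then $e_{q+l}$ and $e_{-q-l}$ are asymptotically orthogonal to each other and to the frequencies of $\la_*$.

The smallest value is $\Phi_*=1+h(\beta-\beta_0)$, up to $o(1)$. There is a gap $\eta>0$, independent of $A$, such that for large $n$ the inequality $\Phi\le\Phi_*+\eta$ forces $q$ to be the only further frequency and $|s_q\theta_q|\gtrsim t/\sqrt n$. It then gives
\[
\|\la-\la_n\|_2\ge|\theta_q|\gtrsim q^2t/\sqrt n\asymp q^{1-\alpha}\asymp(\log n/n)^{(\alpha-1)/(2\alpha+2)} .
\]
As $\alpha>1$, the minimizer converges uniformly to $\la_*$, so it lies strictly between the bounds.

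It remains to show that the posterior concentrates on $\{\Phi\le\Phi_*+\eta\}$. Work on the event of Step 1 in Section~\ref{sec:proofmain}, with $\la_0=\la_n$. The $O(\cdot)$ terms below have constants independent of $A$, for $n$ large. The function $g$ has $O(N+1)$ frequencies, so as in \eqref{eq:crude},
\[
\ell(\la)-\ell(\la_n)\le O((N+1)\log n)-cn\|g\|_2^2 .
\]
Where $\Phi=O(1)$ we have $\|g\|_W=O(t/\sqrt n)$. A Taylor expansion, together with \eqref{eq:noise} and \eqref{eq:m}, then gives
\[
\ell(\la)-\ell(\la_n)=-\frac n2\int_0^1wg^2+O(t^2/A).
\]
The part of the prior's support with $N$ active positive frequencies has $\nu$-measure at most $n^{O(N+1)}e^{-Nt^2}$. Varying the active coefficients of the minimizer by at most $1/n$ gives a set of measure at least $n^{-O(1)}e^{-(N_*+1)t^2}$.

Recall that $\log n=t^2/A^2$. For large $A$, the first likelihood bound shows that the posterior mass of $\{\Phi>R'\}$ tends to zero, for some constant $R'$ independent of $A$. The second shows that the posterior mass of $\{\Phi_*+\eta<\Phi\le R'\}$ is at most $\exp(-\eta t^2+O(t^2/A))$. This also tends to zero if $A$ is large. \qed

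\end{document}
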